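# Multiscale Edges Determine Nonnegative Images but Not Signed Ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** The edges of an image at a given scale are the zero-crossings of the Laplacian of its Gaussian blur. Marr conjectured that the edges at a sequence of scales determine the image up to a constant factor. For exponentially decaying images, this is a theorem on the line and has, to our knowledge, remained open in the plane. This paper answers the planar question. First, by treating an image as the Gaussian continuation of a point source, we construct two nonproportional planar images with Gaussian decay whose edges coincide at every scale. Second, we prove the conjecture for every exponentially decaying planar image with nonzero integral, and hence for every nonnegative image of finite extent. The dyadic scales suffice, and so does any interval of scales. Nonnegative images are also determined by their edges in dimension three, but not in dimension twelve.

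## 1 Introduction

A classical model of early vision blurs an image with Gaussian kernels of several widths and records where the Laplacian of the result changes sign (Marr & Hildreth, 1980). These zero-crossings are called edges. Motivated by a theorem of Logan (1977) on bandpass signals, Marr (1982) suggested that the edges at all these scales form a complete representation of the image. This statement is known as Marr's conjecture. Its validity depends on two elements: the class of images and the dimension.

The first element is the class of images. Yuille & Poggio (1985) obtained uniqueness for almost all signals whose blur is a polynomial. Curtis & Oppenheim (1987) treated band-limited signals under an irreducibility assumption. Hummel & Moniot (1989) recovered the image when the gradient along the edges is also recorded. On the negative side, Meyer (1993) built periodic counterexamples. These do not decay, and they leave open the case of images of finite extent (Jaffard et al., 2001, Chapter 8).

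The second element is the dimension. The closest work to ours is that of Allen & Kon (2018). They proved the conjecture on the line for all exponentially decaying signals, and showed that algebraic decay is not enough. In higher dimensions, they reduced it to an unproved condition on the zero sets of the polynomials obtained by differentiating the Laplacian of a Gaussian. The plane, which is the case that matters for vision, was thus left unresolved.

Our construction has a parallel in reinforcement learning. Bolland et al. (2023) showed that the return of an affine Gaussian policy is a smoothed version, called a continuation, of the return of a deterministic policy. They also showed that continuations compose. A Gaussian object can therefore be read as the implicit continuation of a deterministic one, and further smoothing only adds to its variance. Images admit a similar reading. If an image is the continuation of a point source, then its edges at different scales are dilations of one another, and one algebraic coincidence is repeated at every scale. A general image resembles such a continuation at coarse scales.

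We derive two main results. First, Marr's conjecture is false in the plane, in the class where it is true on the line. Second, it is true in the plane whenever a holomorphic function built from the moments of the image has a simple zero. This condition holds for every nonzero nonnegative image. The second proof starts from the coarse-scale moment expansion of Allen & Kon (2018). The new steps are to turn common edges into a divisibility relation between power series, and to examine this relation along a complex line, where it reduces to a congruence.

Section 2 sets up the problem. Section 3 gives the counterexample and Section 4 the uniqueness theorem. Section 5 examines the assumptions of that theorem, and Section 6 concludes. All proofs are in the appendices.

## 2 Theoretical Background

This section defines continuations and edges, and states the recovery problem.

### 2.1 Images and Their Continuations

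For $a>0$, let $\mathcal I_a$ be the space of measurable functions $f:\mathbb R^d\to\mathbb R$ with $\int |f(y)|e^{a|y|}\,dy<\infty$, identified when they agree almost everywhere. An *image* is an element of some $\mathcal I_a$. An integrable function with compact support belongs to all of these spaces.

Let $G_t(x)=(2\pi t)^{-d/2}e^{-|x|^2/(2t)}$. The Gaussian continuation of $f$ at scale $t>0$, and its Laplacian, are

$$J_f(x,t)=(G_t*f)(x),\qquad u_f(x,t)=\Delta_xJ_f(x,t)=2\,\partial_tJ_f(x,t).\tag{1}$$

The function $u_f$ is real analytic and solves $\partial_tu_f=\frac12\Delta u_f$.

In a one-step decision problem with reward $f$, the value $J_f(x,t)$ is the return of the Gaussian policy with mean $x$ and covariance $tI$. The sign of $u_f$ then says whether gradient ascent raises or lowers the variance of that policy.

### 2.2 Recovery from Edges

A function *changes sign* at a point if it takes both signs in every neighbourhood of that point.

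**Definition 1.** *The edge set $E_t(f)$ is the set of points at which $u_f(\cdot,t)$ changes sign. An image $g$ covers the edges of $f$ on a set of scales $\mathcal T$ if $u_g(x,t)=0$ for all $t\in\mathcal T$ and $x\in E_t(f)$.*

Images with the same edge sets cover each other's edges. The same holds when $u_f$ and $u_g$ have the same zeros.

**Problem statement.** Let $f\neq0$ and $g$ be images with $E_t(f)=E_t(g)$ for all $t\in\mathcal T$. Must $g$ be a constant multiple of $f$?

**Admissible Scales.** We call $\mathcal T\subset(0,\infty)$ admissible if it has a limit point in $(0,\infty]$. Examples are the dyadic scales $\{4^j:j\ge0\}$ and any nondegenerate interval.

**Harmonic Transform.** For a planar image $f\in\mathcal I_a$, we define the holomorphic function

$$h_f(\zeta)=\zeta\int_{\mathbb R^2}e^{\zeta(y_1+iy_2)}f(y)\,dy,\qquad |\zeta|<a.\tag{2}$$

It satisfies $h_f(0)=0$ and $h_f'(0)=\int f$.

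## 3 Images That Are Implicit Continuations

This section computes the edges of continuations of point sources and uses them to refute the conjecture.

### 3.1 Continuations of Point Sources

Write $m^{\underline j}=m(m-1)\cdots(m-j+1)$, with $m^{\underline 0}=1$. The monic Laguerre polynomials are

$$p_n^b(s)=\sum_{j=0}^n(-1)^j\binom nj\,(b+n-1)^{\underline j}\,s^{n-j}.\tag{3}$$

**Property 3.1.** *Let $Y$ be a homogeneous harmonic polynomial of degree $\ell$ on $\mathbb R^d$, let $b=\ell+d/2$, and let $f_n(x)=p_n^b(|x|^2/2)\,Y(x)\,G_1(x)$. With $T=1+t$ and $s=|x|^2/(2T)$,*

$$u_{f_n}(x,t)=2\,T^{-\ell-n-1}\,p^b_{n+1}(s)\,Y(x)\,G_T(x).\tag{4}$$

Up to a constant, $f_n$ is the continuation at scale one of the point source $\Delta^nY(\partial)\delta_0$. The edges of $f_0$ lie on the cone $Y=0$ and on the sphere $s=b$. Hence $f_n$ covers them at every scale as soon as $p^b_{n+1}(b)=0$.

### 3.2 Two Images with the Same Edges

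This coincidence occurs for $b=6$ and $n=3$. The corresponding Laguerre polynomial is known to be reducible (Filaseta et al., 2008). Its three other roots would create additional edges, but adding a large enough multiple of $f_0$ removes them at all scales at once.

**Theorem 1.** *Let $d\in\{2,4,\dots,12\}$, and let*

$$f(x)=\operatorname{Re}\big[(x_1+ix_2)^{6-d/2}\big]e^{-|x|^2/2},\qquad g(x)=\big(|x|^6-48|x|^4+672|x|^2+1344\big)f(x).\tag{5}$$

*Then $u_g=R\,u_f$ for a smooth function $R>0$ on $\mathbb R^d\times(0,\infty)$. In particular, $f$ and $g$ are not proportional and $E_t(f)=E_t(g)$ for all $t>0$.*

In the plane, the common edge set consists of five lines through the origin and the circle $|x|^2=12(1+t)$. The signs on each side of the edges also agree.

Adding a constant to an image does not change $u$. For small $\epsilon>0$, the functions $1+\epsilon f$ and $1+\epsilon g$ are therefore positive pictures on a uniform grey background that have the same edges.

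## 4 Images That Are Determined by Their Edges

This section shows that the coincidence of Section 3 is exceptional in the plane.

### 4.1 From Common Edges to Divisibility

We first reduce every admissible set of scales to an unbounded one.

**Property 4.1.** *Let $f\ne0$ and $g$ be planar images. If $g$ covers the edges of $f$ on a set of scales with a limit point $t_*\in(0,\infty)$, then it covers them on $[t_*,\infty)$.*

The proof uses the classical observation that the maximum principle prevents edges from appearing as the scale grows (Hummel & Moniot, 1989).

To study coarse scales, we factor out the continuation of a unit point mass. Direct differentiation gives $u_f(x,t)=G_t(x)\,U_f(x/t,1/t)$, where

$$U_f(\xi,\tau)=\int\big(|\xi-\tau y|^2-d\tau\big)\,e^{\xi\cdot y-\tau|y|^2/2}f(y)\,dy.\tag{6}$$

For $f\in\mathcal I_a$, this function is smooth on $\{|\xi|<a\}\times[0,\infty)$. Its kernel equals $\Delta_ye^{\xi\cdot y-\tau|y|^2/2}$, so $\partial_\tau U_f=-\frac12\Delta_\xi U_f$. The formal Taylor series of $U_f$ at the origin is therefore

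$$\widehat U_f=e^{-\tau\Delta/2}\big(|\xi|^2F_f(\xi)\big),\qquad F_f(\xi)=\int e^{\xi\cdot y}f(y)\,dy.\tag{7}$$

The function $F_f$ is holomorphic for $|\operatorname{Re}\xi|<a$ and extends the Fourier transform of $f$. Hence $\widehat U_f=0$ only if $f=0$.

**Property 4.2.** *Let $f\neq0$ and $g$ be images on $\mathbb R^d$. If $g$ covers the edges of $f$ on an unbounded set of scales, then $\widehat U_g=V\,\widehat U_f$ for some formal power series $V\in\mathbb R[[\xi,\tau]]$.*

### 4.2 Uniqueness in the Plane

It remains to show that $V$ is constant. The factor $|\xi|^2=\xi_1^2+\xi_2^2$ in equation (7) vanishes on the complex line $\xi=(\zeta,i\zeta)$. Along that line, divisibility becomes a linear differential equation whose singular points are the zeros of $h_f$. At a simple zero, this equation has no nonzero holomorphic solution unless it has order one.

**Theorem 2.** *Let $f,g\in\mathcal I_a$ be planar images, and assume that $h_f$ has a simple zero in the disc $|\zeta|<a$. If $g$ covers the edges of $f$ on an admissible set of scales, then $g=cf$ for some $c\in\mathbb R$.*

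If $\int f\ne0$, the origin is a simple zero of $h_f$, whatever the value of $a$. Marr's conjecture thus holds for every nonzero nonnegative planar image, and in particular for those of finite extent. The competing image $g$ may be signed, and neither image needs to be smooth.

## 5 Role of the Assumptions

This section discusses the two assumptions of Theorem 2: the simple zero and the dimension.

The simple zero is a weak requirement, even for images with many vanishing moments.

**Property 5.1.** *Let $f$ and $w$ be compactly supported planar images such that $h_f$ and $h_w$ are linearly independent over $\mathbb C$. Then $h_{f+\epsilon w}$ has a simple zero for all but countably many real $\epsilon$.*

A double zero would not be enough in Theorem 2. The image $f=x_1G_1$ has $h_f(\zeta)=\zeta^2$. By Property 3.1, its edges lie on $\{x_1=0\}\cup\{s=2\}$. Since $p_2^3(s)=(s-2)(s-6)$, they are covered at all scales by $(|x|^2-6)\,x_1x_2\,G_1$.

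The dimension enters through arithmetic. In dimension three, another congruence gives the same conclusion for images with nonzero integral.

**Property 5.2.** *Let $f$ and $g$ be images on $\mathbb R^3$ with $\int f\ne0$. If $g$ covers the edges of $f$ on an unbounded set of scales, then $g=cf$ for some $c\in\mathbb R$.*

This statement does not extend to all dimensions. For $d=12$, the image $f$ of Theorem 1 is a Gaussian. The image $g$ is also positive, because $g/f=|x|^2\big((|x|^2-24)^2+96\big)+1344$.

## 6 Conclusion

We have decided Marr's conjecture for exponentially decaying planar images. It fails for signed images, even when they have Gaussian decay and all scales are observed. It holds for nonnegative images, from any admissible set of scales. Both results come from comparing an image with the continuation of a point source.

Two questions remain. First, our counterexample does not have compact support. We have not decided the case of signed, compactly supported images whose harmonic transform has no simple zero. Such images have zero integral and are exceptional in the sense of Property 5.1. Second, Theorem 2 concerns exact edges at infinitely many scales, and gives no estimate for reconstruction from noisy edges.

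## A Results on Continuations of Point Sources

**Property 3.1.** *The image $f_n=p_n^b(|x|^2/2)\,Y\,G_1$ satisfies equation (4).*

**Proof.** Let $T>0$ and $s=|x|^2/(2T)$. Since $\Delta Y=0$ and $x\cdot\nabla Y=\ell Y$, every smooth function $k$ satisfies

$$\Delta\big(Y\,k(s)\big)=\frac2T\,Y\,\big(sk''(s)+bk'(s)\big).$$

Acting term by term on the series of $e^{-s}$, and then using Leibniz's rule, we get

$$(s\partial_s^2+b\partial_s)^ne^{-s}=(-1)^ns^{1-b}\,\partial_s^n\big(s^{b+n-1}e^{-s}\big)=p_n^b(s)\,e^{-s}.$$

Therefore

$$\Delta^n(YG_T)=(2/T)^n\,p_n^b(s)\,Y\,G_T.\tag{8}$$

In particular, $f_n=2^{-n}\Delta^n(YG_1)$.

Hobson's identity for harmonic polynomials states that $Y(\partial)G_T=(-1/T)^\ell\,YG_T$. Together with $G_t*G_1=G_{1+t}$, it gives $G_t*(YG_1)=T^{-\ell}YG_T$ for $T=1+t$. Hence $u_{f_n}=2^{-n}T^{-\ell}\Delta^{n+1}(YG_T)$, and equation (8) yields equation (4). $\square$

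**Theorem 1.** *The images of equation (5) satisfy $u_g=R\,u_f$ with $R>0$ on $\mathbb R^d\times(0,\infty)$.*

**Proof.** Apply Property 3.1 with $Y=\operatorname{Re}[(x_1+ix_2)^{6-d/2}]$, so that $b=6$. Equation (3) gives

$$p_1^6=s-6,\qquad p_3^6=s^3-24s^2+168s-336,$$

$$p_4^6=s^4-36s^3+432s^2-2016s+3024=(s-6)(s^3-30s^2+252s-504).$$

Up to the common factor $(2\pi)^{d/2}$, we have $f=f_0$ and $g=8(f_3+504f_0)$. By equation (4), $u_g=R\,u_f$ with

$$\frac R8=504+\frac{s^3-30s^2+252s-504}{T^3}=504\Big(1-\frac1{T^3}\Big)+\frac{s\big((s-15)^2+27\big)}{T^3}.$$

This is positive because $T>1$ and $s\ge0$. $\square$

## B Results on Recovery from Edges

We begin with two lemmas.

**Lemma 1.** *A real-analytic function that takes both signs on a connected open set $D\subset\mathbb R^d$ changes sign at some point of $D$. If $d=2$, it does so at infinitely many points.*

**Proof.** Its zero set is nowhere dense. The closures of the sets where it is positive and negative therefore cover $D$, and they meet in $D$ by connectedness. For $d=2$, the same argument applies to $D$ with any finite set removed. $\square$

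The next proof adapts an argument of Brelot & Choquet (1955) for harmonic polynomials.

**Lemma 2.** *Let $p\ne0$ be a real homogeneous polynomial of degree $N$, and let $P=e^{-\Delta/2}p$. If a real polynomial $Q$ vanishes wherever $P$ changes sign, then $P$ divides $Q$.*

**Proof.** The operator $e^{-\Delta/2}$ maps monomials to products of Hermite polynomials. Thus $P$ is orthogonal, for the weight $G_1$, to every polynomial of degree less than $N$.

Let $P=AS$ with $A$ nonconstant. Then $\int AS^2G_1=\int PSG_1=0$, so $A$ takes both signs. It follows that $P$ has no repeated factor and that each of its irreducible real factors takes both signs.

Let $A$ be such an irreducible factor, and let $S=P/A$. We use the following result: if an irreducible real polynomial takes both signs on $\mathbb R^d$, it divides every real polynomial that vanishes on its real zeros (Bochnak et al., 1998, Theorem 4.5.1).

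Choose $i$ such that $\partial_iA$ is not the zero polynomial. At a real zero of $A$ where $S\,\partial_iA\ne0$, we have $\partial_iP\neq0$, so $P$ changes sign and $Q$ vanishes. Hence $A$ divides $Q\,S\,\partial_iA$. It divides neither $S$ nor $\partial_iA$, so it divides $Q$. As $P$ has no repeated factor, $P$ divides $Q$. $\square$

**Property 4.1.** *In the plane, if $g$ covers the edges of $f\ne0$ on a set with a limit point $t_*\in(0,\infty)$, then it covers them on $[t_*,\infty)$.*

**Proof.** The functions $u_f$ and $u_g$ extend holomorphically to the convex domain $\Omega=\mathbb C^2\times\{\operatorname{Re}t>0\}$, and $u_f\not\equiv0$. We use three standard facts (Hörmander, 1990, Section 5.5; Chirka, 1989, Chapter 1):

- On a convex domain, every effective divisor is the zero divisor of a holomorphic function.
- The irreducible components of an analytic set form a locally finite family.
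- On an irreducible analytic set, a holomorphic function either vanishes identically or vanishes on an analytic subset of smaller dimension.

*Factorization.* Consider the irreducible components of $\{u_f=0\}$ on which $u_g$ does not vanish identically, with their multiplicities in $u_f$. Let $B$ be a holomorphic function with this zero divisor.

The divisor is invariant under complex conjugation. Hence $B^*(p):=\overline{B(\bar p)}$ equals $e^{\varphi}B$ for some holomorphic $\varphi$. The square of $e^{\varphi/2}B$ is $BB^*$, which is nonnegative at real points. Replacing $B$ by $e^{\varphi/2}B$, we may assume that $B$ is real at real points.

Write $u_f=AB$. Then $A$ is holomorphic and real at real points, and $u_g$ vanishes wherever $A$ does. The analytic set $Z=\{B=0\}\cap\{u_g=0\}$ has dimension at most one.

*Sign of $B$ at scale $t_*$.* Let $t_j\to t_*$ be distinct scales at which $g$ covers the edges of $f$. Suppose that $B(\cdot,t_*)$ takes both signs on a bounded disc $D\subset\mathbb R^2$. For large $j$, so does $B(\cdot,t_j)$, and by Lemma 1 it changes sign at infinitely many points $x\in D$.

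At each such point, either $A(x,t_j)=0$ or $x\in E_{t_j}(f)$. In both cases $(x,t_j)\in Z$.

Only finitely many irreducible components of $Z$ meet the compact set $\overline D\times[t_*/2,2t_*]$. For each large $j$, one of them contains infinitely many points of $\overline D\times\{t_j\}$, and is therefore contained in $\{t=t_j\}$. This is impossible for infinitely many distinct $t_j$. After changing the signs of $A$ and $B$ if needed, we conclude that $B(\cdot,t_*)\ge0$ on $\mathbb R^2$.

*Sign of $B$ at later scales.* Let $O$ be the open set of real points with $t>t_*$ and $B<0$. On its boundary, $B=0$ and hence $u_f=0$. Moreover, $u_f\to0$ as $|x|\to\infty$, uniformly for $t\in[t_*,t']$, for any $t'>t_*$.

If $u_f$ were positive somewhere in $O\cap\{t\le t'\}$, then $e^{-t}u_f$ would attain a positive maximum on that set. At the maximum, $\partial_tu_f\ge u_f>0$ and $\Delta u_f\le0$, which contradicts the heat equation. The same argument applies to $-u_f$. Thus $u_f=0$ on $O$, and $O$ is empty by analyticity.

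We have shown that $B\ge0$ for $t\ge t_*$. At these scales, $u_f=AB$ can change sign only where $A=0$, and $u_g$ vanishes there. $\square$

**Property 4.2.** *If $g$ covers the edges of $f\neq0$ on an unbounded set of scales, then $\widehat U_f$ divides $\widehat U_g$ in $\mathbb R[[\xi,\tau]]$.*

**Proof.** Give weight one to each $\xi_i$ and weight two to $\tau$. Suppose that $W$ is smooth near the origin for $\tau\ge0$, and that the part of lowest weight of its Taylor series is $\widehat Q$, of weight $M$. Taylor's theorem gives

$$\epsilon^{-M}\,W(\epsilon y,\epsilon^2)\longrightarrow\widehat Q(y,1)\qquad\text{as }\epsilon\downarrow0,\tag{9}$$

locally uniformly in $y\in\mathbb R^d$.

Let $p$ be the homogeneous part of lowest degree of $|\xi|^2F_f$, and let $N$ be its degree. By equation (7), the part of lowest weight of $\widehat U_f$ is $\widehat P=e^{-\tau\Delta/2}p$. Put $P=\widehat P(\cdot,1)$.

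Let $t_j\to\infty$ be scales at which $g$ covers the edges of $f$, and let $\epsilon_j=t_j^{-1/2}$. The number $u_f(y/\epsilon_j,t_j)$ has the sign of $U_f(\epsilon_jy,\epsilon_j^2)$. Suppose that $P$ changes sign at $y_*$. By equation (9) and Lemma 1, applied to arbitrarily small balls around $y_*$, there are points $y_j\to y_*$ such that $y_j/\epsilon_j\in E_{t_j}(f)$ for large $j$. Consequently,

$$U_f(\epsilon_jy_j,\epsilon_j^2)=U_g(\epsilon_jy_j,\epsilon_j^2)=0.\tag{10}$$

We now build $V$ by successive corrections, starting from $V=0$. Let $V$ be a real polynomial such that $\widehat U_g-V\widehat U_f\ne0$. Let $\widehat Q$ be the part of lowest weight of this series, let $M$ be its weight, and put $Q=\widehat Q(\cdot,1)\neq0$.

Equations (9) and (10), applied to $W=U_g-VU_f$, give $Q(y_*)=0$. This holds at every point $y_*$ where $P$ changes sign. By Lemma 2, $Q=PS$ for some polynomial $S$.

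The polynomial $Q$ has degree at most $M$ and the parity of $M$. The polynomial $P$ has degree exactly $N$ and the parity of $N$. Hence $S$ has degree at most $M-N$ and the parity of $M-N$. It follows that $S=\widehat S(\cdot,1)$ for a polynomial $\widehat S$ that is homogeneous of weight $M-N$, and that $\widehat Q=\widehat P\,\widehat S$.

Replacing $V$ by $V+\widehat S$ either cancels the remainder or strictly increases $M$. The corrections have increasing weights, so they sum to a formal series $V$ with $\widehat U_g=V\widehat U_f$. $\square$

**Theorem 2.** *Let $f,g\in\mathcal I_a$ be planar images such that $h_f$ has a simple zero in $|\zeta|<a$. If $g$ covers the edges of $f$ on an admissible set of scales, then $g=cf$.*

**Proof.** Write $h=h_f$. Since $h$ has a simple zero, $f\ne0$. Properties 4.1 and 4.2 give $\widehat U_g=V\widehat U_f$. We extend equations (2) and (7) by linearity to complex combinations of elements of $\mathcal I_a$.

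*Complex coordinates.* Put $\xi_1=\zeta+\eta$, $\xi_2=i(\zeta-\eta)$, $\kappa=\tau/2$ and $z=y_1+iy_2$. Then

$$\xi\cdot y=\zeta z+\eta\bar z,\qquad \xi_1^2+\xi_2^2=4\zeta\eta,\qquad \Delta_\xi=\partial_\zeta\partial_\eta.$$

For a complex-valued $w\ne0$, equation (7) becomes

$$\widehat U_w=4\,e^{-\kappa\partial_\zeta\partial_\eta}\sum_{m\ge1}\eta^m\psi_m(\zeta),\qquad \psi_m(\zeta)=\frac{\zeta}{(m-1)!}\int\bar z^{\,m-1}e^{\zeta z}w(y)\,dy.$$

The functions $\psi_m$ are holomorphic for $|\zeta|<a$, they are not all zero, and $\psi_1=h_w$. Let $n=n(w)$ be the least $m$ with $\psi_m\not\equiv0$, and write $\psi=\psi_n$.

We regard $\widehat U_w$ as a series in $(\eta,\kappa)$ with coefficients in $\mathbb C[[\zeta]]$. The operator $\kappa\partial_\zeta\partial_\eta$ preserves the total degree in $(\eta,\kappa)$. The part of lowest degree of $\widehat U_w$ is therefore

$$4\sum_{j=0}^n\binom nj(-\kappa)^j\,\eta^{n-j}\,\psi^{(j)}(\zeta).\tag{11}$$

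For $w=f$, this part is $4(\eta h-\kappa h')$.

*A differential equation.* Suppose that $\widehat U_f$ divides $\widehat U_w$. Since $\mathbb C[[\zeta]]$ is an integral domain, parts of lowest degree multiply. The polynomial (11) is thus a multiple of $\eta h-\kappa h'$ in $\mathbb C[[\zeta]][\eta,\kappa]$. Substituting $\eta=h'$ and $\kappa=h$ gives

$$\sum_{j=0}^n(-1)^j\binom nj\,h^j\,(h')^{n-j}\,\psi^{(j)}=0.\tag{12}$$

This is an identity between Taylor series at the origin. All its terms are holomorphic for $|\zeta|<a$, so it holds on that whole disc.

*A congruence.* Let $\zeta_0$ be a simple zero of $h$. Write

$$h=\beta(\zeta-\zeta_0)+\cdots,\qquad \psi=\gamma(\zeta-\zeta_0)^\nu+\cdots,$$

with $\beta\gamma\neq0$ and an integer $\nu\ge0$. The coefficient of $(\zeta-\zeta_0)^\nu$ in equation (12), divided by $\beta^n\gamma$, gives

$$0=\sum_{j=0}^n(-1)^j\binom nj\nu^{\underline j}=1+\sum_{j=1}^n(-1)^j\,n^{\underline j}\binom\nu j.$$

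Every term of the last sum is an integer multiple of $n$. Hence $n$ divides $1$. We have shown that $n(w)=1$ whenever $w\ne0$ and $\widehat U_f$ divides $\widehat U_w$.

*Conclusion.* If $g=0$, there is nothing to prove. Otherwise $n(g)=1$, and equation (12) reads $h'h_g-hh_g'=0$. Thus $h_g=ch$ for some $c\in\mathbb C$.

Let $w=g-cf$. Then $\widehat U_w=(V-c)\widehat U_f$ and $h_w=0$. If $w$ were nonzero, the first identity would give $n(w)=1$ and the second $n(w)\ge2$. Hence $g=cf$, and $c$ is real because $f$ and $g$ are real. $\square$

## C Results on the Assumptions

**Property 5.1.** *If $f$ and $w$ have compact support and $h_f,h_w$ are linearly independent, then $h_{f+\epsilon w}$ has a simple zero for all but countably many real $\epsilon$.*

**Proof.** The quotient $r=h_f/h_w$ is a nonconstant meromorphic function on $\mathbb C$. By Picard's theorem, it omits at most two values. Discard these values, the critical values of $r$, and its values at the zeros of $h_w$. The discarded set is countable.

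If $-\epsilon$ is not discarded, there is a point $\zeta_0$ with $r(\zeta_0)=-\epsilon$, $r'(\zeta_0)\neq0$ and $h_w(\zeta_0)\ne0$. This point is a simple zero of $h_{f+\epsilon w}=(r+\epsilon)h_w$. $\square$

**Property 5.2.** *On $\mathbb R^3$, if $\int f\neq0$ and $g$ covers the edges of $f$ on an unbounded set of scales, then $g=cf$.*

**Proof.** Choose $c$ such that $w=g-cf$ has zero integral, and suppose that $w\ne0$. The homogeneous part of lowest degree of $|\xi|^2F_w$ has degree $M\ge3$ and is divisible by $|\xi|^2$. It can therefore be written as $\sum_{n\ge1}|\xi|^{2n}Y_n$, where $Y_n$ is harmonic and homogeneous of degree $\ell_n=M-2n$.

Let $b_n=\ell_n+3/2$. Iterating the identity $\Delta(|\xi|^{2k}Y_n)=4k(b_n+k-1)|\xi|^{2k-2}Y_n$ shows that the part of lowest weight of $\widehat U_w$, evaluated at $\tau=1$, is

$$Q(\xi)=\sum_{n\ge1}2^n\,p_n^{b_n}(|\xi|^2/2)\,Y_n(\xi).$$

The corresponding polynomial for $f$ is $(|\xi|^2-3)\int f$. By Property 4.2, $\widehat U_f$ divides $\widehat U_w$, so $Q$ vanishes on the sphere $|\xi|^2=3$. Spherical harmonics of different degrees are linearly independent. Hence $p_n^{b_n}(3/2)=0$ for any $n$ with $Y_n\ne0$.

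Fix such an $n$ and put $m=2\ell_n+2n+1$. Multiplying equation (3) by $2^n$ gives

$$\sum_{j=0}^n(-1)^j\binom nj\,m(m-2)\cdots(m-2j+2)\,3^{n-j}=0,\tag{13}$$

where the product is empty for $j=0$.

If $n=1$, equation (13) gives $m=3$. Then $\ell_1=0$ and $M=2$, which contradicts $M\ge3$.

If $n\ge2$, reducing equation (13) modulo $m$ shows that $m$ divides $3^n$. Since $m\ge5$, it is a multiple of $3$, and $m-2$ is coprime to $3$. Reducing modulo $m-2$ then gives $3^{n-1}(3-2n)\equiv0$, so $m-2$ divides $2n-3$. This is impossible because $0<2n-3<m-2$.

Therefore $w=0$. $\square$
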